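# The Exact Minimax Error of Sparse Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the asymptotic minimax error, including its constant, for estimating a sparse loading matrix in independent component analysis. The $p$ observed variables are generated by a fixed but unknown number of independent non-Gaussian factors and a Gaussian remainder. The loadings involve at most $s$ variables, and the covariance matrix is unknown and only required to be nonsingular. Let $g_j(\sigma)$ be the entropy gained by factor $j$ when a fraction $\sigma^2$ of its variance is replaced by Gaussian noise. We construct an estimator that identifies the number of factors and whose angular errors $\sigma_j$ satisfy
$$\sum_j g_j(\sigma_j)\le\{1+o_P(1)\}\,\frac{s\log(p/s)}{n},$$
and we show that the constant one cannot be improved. The sparsity $s$ is known and diverges, $s\log(p/s)=o(n)$, and $p$ is large ($p\ge n$ suffices). The factors have finite fourth moments and entropies, $g_j$ satisfies a power-type decay condition, and the densities come from a class of small complexity, such as a smooth parametric family. Discontinuous densities are allowed. The estimator uses exhaustive search.

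**Keywords:** Entropy, Minimax constant, Sparse loading matrix, Statistically independent factor

## 1 Introduction

Factor methods summarise many variables by a few linear combinations. Independent component analysis (ICA) chooses combinations that are statistically independent (Comon, 1994), so that each factor can be modelled separately. When the variables outnumber the observations, the loadings cannot be estimated without further structure, and it is natural to assume that few variables enter the factors. This paper asks how accurately such factors can be extracted.

Sparsity penalties for ICA were proposed by Hyvärinen and Raju (2002) and Zhang et al. (2009). Chen, Niu, Chen and He (2019) introduced sparse-group ICA, which uses a penalised normal inverse Gaussian (NIG) likelihood to select both the number of factors and the nonzero loadings. Their Theorem 1 states that, for fixed $p$ and three times differentiable densities, some local maximiser has error $O_P(n^{-1/2}+a_n)$, where $a_n$ is the slope of the penalty. Heinonen and Virta (2026) obtained rates for a sparse and robust method, also for fixed $p$. In growing dimension, Auddy and Yuan (2025) found the minimax order $\sqrt{p/n}$ without sparsity, assuming $n\gtrsim p$, nonzero excess kurtosis and more than eight moments. Abrahamsen and Rigollet (2018) treated Gaussian factors with a generic sparse mixing matrix.

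Exact constants are available in sparse linear regression. For an isotropic Gaussian design and standard Gaussian noise, the minimax squared error is asymptotic to $2s\log(p/s)/n$ (Su and Candès, 2016; Guo et al., 2024). For designs with independent entries and a known observation channel, recovery thresholds compare a mutual information with the logarithm of the number of supports (Scarlett and Cevher, 2017; Reeves et al., 2019; Luneau et al., 2020). These results are the closest precedents for our formula. To our knowledge, no exact minimax constant has been published for high-dimensional sparse ICA.

We replace the local, fixed-dimensional rate of Chen et al. (2019) by the exact first-order minimax error in high dimensions. One formula covers regular and nonregular factors. For factors with finite Fisher information $J_j$, including NIG factors, it reads
$$\sum_j(J_j-1)\sigma_j^2\le\{2+o_P(1)\}\,s\log(p/s)/n .$$
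For a uniform factor it gives the much smaller error $\sigma_j\approx1.9\,s\log(p/s)/n$. No restricted eigenvalue, incoherence or kurtosis condition is needed.

Two arguments carry the upper bound. The first uses Gaussian hypercontractivity to show that a short list of candidates is unlikely to beat the truth in likelihood unless a few of its members span an accurate estimate. The second is a quantitative Darmois–Skitovich theorem, which separates each factor from the others at its own rate, even when that rate is faster than $n^{-1/2}$.

Section 2 presents the model, the estimator and the theorems. Section 3 works out examples, and Section 4 concludes. The proofs are in the Appendix.

## 2 Sparse ICA in high dimensions

### 2.1 Independent factors with sparse loadings

We observe $n$ independent copies of a centred vector $X\in\mathbb R^p$ with nonsingular covariance matrix $\Sigma$. There is a $q\times p$ loading matrix $B$, with rows $b_j^\top$, such that
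$$Z=BX \tag{1}$$
has independent non-Gaussian components of unit variance. The remainder $X-\Sigma B^\top Z$ is Gaussian and independent of $Z$. This is the linear non-Gaussian component model (Risk et al., 2019), which gives (1) a proper likelihood when $q<p$.

At most $s$ columns of $B$ are nonzero. This includes every matrix with at most $s$ nonzero entries. The number $q\ge1$ is unknown but has a known fixed upper bound $\bar q$. Put
$$H=s\log(p/s),\qquad \delta=H/n .$$

### 2.2 Measure of accuracy

Let $h$ denote differential entropy and let $G$ be an independent standard normal variable. Define
$$g_j(\sigma)=h\big(\sqrt{1-\sigma^2}\,Z_j+\sigma G\big)-h(Z_j),\qquad 0\le\sigma\le1 .$$
Since the scale of a factor is a convention, we compare loading vectors by
$$\sin(u,b)=\{1-\operatorname{corr}^2(u^\top X,b^\top X)\}^{1/2},$$
where $X$ is a new observation. The loss of an estimate with $q$ rows is
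$$L(\widehat B,B)=\min_\pi\sum_{j=1}^q g_j\{\sin(\widehat b_{\pi(j)},b_j)\},$$
where $\pi$ ranges over permutations. The loss is infinite if the number of rows is wrong.

### 2.3 Estimation of the loading matrix

The estimator uses $s$, $\bar q$, a finite set $\mathcal F_n$ of univariate densities and a sequence $\epsilon_n\to0$; see C4 below. Its tuning parameters are
$$w=\big\lfloor\log\min\{1/\epsilon_n,\ 1/\delta,\ \log(p/s),\ H/\log n\}\big\rfloor,\qquad \tau=n^{-w}.$$
Set aside four subsamples $\mathcal I_0,\dots,\mathcal I_3$ of size $\lfloor n/w\rfloor$. Divide the other observations into $w^4$ equal blocks, discarding any remainder.

Let $\widehat\Sigma$ be the second moment matrix of $\mathcal I_0$, and write $\|u\|_A^2=u^\top Au$. For a set $T$ of coordinates, let $\mathcal N(T,t,\kappa)$ be a $\kappa t$-net, with at most $(3/\kappa)^{|T|}$ points, of the $\widehat\Sigma$-ball of radius $t$ in the vectors supported on $T$.

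A *grid matrix* has entries that are multiples of $\tau^4$ in $[-\tau^{-2},\tau^{-2}]$. Let $\mathcal P_k$ be the set of densities of vectors $MZ'+N'$ in $\mathbb R^k$. Here $M$ is a $k\times k$ grid matrix, $Z'$ has independent components with densities in $\mathcal F_n$, and $N'$ is an independent centred Gaussian vector whose covariance is a positive definite grid matrix.

A *candidate* $\theta=(U,\nu)$ consists of a $k\times p$ matrix and a density $\nu\in\mathcal P_k$. Attach a simulated standard normal vector $G$ to each observation, and put $Y_\theta=UX+\tau G$. On a subsample of size $m$, the candidate has score
$$l(\theta)=\sum_{i=1}^m\log\nu(Y_{\theta,i})+\frac m2\log\det\Big(\frac{2\pi e}{m}\sum_{i=1}^mY_{\theta,i}Y_{\theta,i}^\top\Big).\tag{2}$$
This is the log-likelihood ratio against the best centred Gaussian fit. The device of dividing by a maximised null likelihood is used in universal inference (Wasserman et al., 2020).

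The estimator is computed in four steps.

1. **Pilot.** Consider the candidates with $1\le k\le\bar q$ rows, all taken from $\mathcal N(T,2,\delta^w)$ for a common set $T$ of size $s$. Maximise $l(\theta)-km\sqrt\delta$ on $\mathcal I_1$. Denote the resulting number of rows, matrix and set by $\widehat q$, $\widetilde U$ and $\widetilde T$.

   For a family $\mathcal T$ of coordinate sets, let $\mathcal C(\mathcal T)$ consist of the candidates with $\widehat q$ rows of the form
   $$u_j=(M\widetilde U)_j+v_j,\qquad v_j\in\mathcal N(T\cup\widetilde T,t_j,e^{-w}),\qquad\|u_j\|_{\widehat\Sigma}\le4 .$$
   Here $M$ is a grid matrix, $T\in\mathcal T$, and each $t_j\in[\tau,1]$ is a power of two.

2. **Elimination.** Start with $\mathcal C(\mathcal T_1)$, where $\mathcal T_1$ contains all sets of size $s$. For each block in turn, draw a list of
   $$K=\lceil\exp\{(1+1/w)H/w^4\}\rceil$$
   candidates independently and uniformly from the survivors. Keep only the survivors whose score on this block strictly exceeds every score on the list. Stop if none is left.

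3. **Selection.** Let $\mathcal T_2$ contain all unions of at most $w^2$ sets $T$ attached to listed candidates. Maximise $l$ over $\mathcal C(\mathcal T_2)$ on $\mathcal I_2$. This gives $\widehat U$ and $\widehat Y=\widehat UX+\tau G$.

4. **Separation.** On $\mathcal I_3$, estimate the density of $\widehat Y$ by maximum likelihood over $\mathcal P_{\widehat q}$, and let $Q$ be the inverse square root of the sample second moment matrix of $\widehat Y$. Write $\operatorname{dep}(Y)$ for the Hellinger distance between the law of $Y$ and the product of its marginals. Under the fitted density, let $\widehat M$ minimise $\operatorname{dep}(MQ\widehat Y)$, to within $1/n$, over matrices with singular values in $[1/2,2]$. Return $\widehat B=\widehat MQ\widehat U$, with rows rescaled to give unit second moments on $\mathcal I_3$.

The estimate has at most $(w^2+1)s$ nonzero columns, and $w\le\log\log(p/s)$.

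### 2.4 Asymptotic properties

We use four conditions. The quantities $p$, $s$, $B$ and $\Sigma$ may depend on $n$.

**C1.** The number $q$ and the densities $f_1,\dots,f_q$ of the factors are fixed. Each factor is non-Gaussian, with finite entropy and finite fourth moment.

**C2.** There are constants $c_0,\alpha>0$ such that $g_j(\kappa\sigma)\le c_0\kappa^\alpha g_j(\sigma)$ for all $j$ and all $\kappa,\sigma\in(0,1]$.

**C3.** We have $s\le p/2$, $s\to\infty$, $\delta\to0$ and $\log(n/s)=O\{\log(p/s)\}$.

**C4.** We have $\log|\mathcal F_n|\le\epsilon_nH$ and, for each $j$, $\min_{f\in\mathcal F_n}\operatorname{KL}(f_j\|f)\le\epsilon_n\delta$.

Condition C2 holds whenever $g_j(\sigma)\asymp\sigma^\alpha\log^\beta(e/\sigma)$ with $\alpha>0$, and its constants need not be known. The last part of C3 holds whenever $p\ge n$. Condition C3 implies $p/s\to\infty$ and $\log n=o(H)$, so $w\to\infty$.

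Condition C4 covers known densities. It also covers any finite union of parametric families in which the divergence from the true density is locally at most a multiple of the parameter distance. For these, take a parameter grid of mesh $1/n$ and range $[-n,n]$, with $\epsilon_n=(\log n/H)^{1/2}$.

**Theorem 1.** *Under C1 to C4, for every $\varepsilon>0$,*
$$\sup_{B,\Sigma}P\Big\{L(\widehat B,B)>(1+\varepsilon)\frac{s\log(p/s)}n\Big\}\longrightarrow0 .$$
*The supremum is over all pairs $(B,\Sigma)$ allowed in Section 2.1. In particular, $P(\widehat q=q)\to1$.*

The next theorem shows that the constant is optimal, and that any single factor can account for the whole loss.

**Theorem 2.** *Assume C1 to C3, and suppose that $q$, the densities and $\Sigma=I_p$ are known. For every $j\le q$ and $\varepsilon\in(0,1)$,*
$$\inf_{\check B}\sup_BP\Big[\min_{k\le q}g_j\{\sin(\check b_k,b_j)\}\ge(1-\varepsilon)\frac{s\log(p/s)}n\Big]\longrightarrow1 .$$
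*The infimum is over all estimators with $q$ rows. The supremum is over matrices with orthonormal rows and at most $s$ nonzero entries.*

**Corollary 1.** *Assume C1 to C4 and define $r_j$ by $g_j(r_j)=\delta$. After a permutation of the rows, $\sin(\widehat b_j,b_j)\le\{1+o_P(1)\}r_j$ for all $j$. For each $j$ and $\varepsilon>0$, every estimator with $q$ rows has error at least $(1-\varepsilon)r_j$ for factor $j$ with worst-case probability tending to one.*

## 3 Examples

**Regular factors.** Suppose that the Fisher information $J_j=\int(f_j')^2/f_j$ is finite. Then $J_j>1$, and de Bruijn's identity gives $g_j(\sigma)\sim(J_j-1)\sigma^2/2$. Thus C2 holds and
$$r_j^2\sim\frac{2s\log(p/s)}{(J_j-1)\,n}.$$
This applies to NIG factors with unknown parameters in the interior of the parameter space.

**Uniform factors.** If $Z_j$ is uniform on $[-\sqrt3,\sqrt3]$, the density of $Z_j+\sigma G$ is
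$$\frac1{2\sqrt3}\Big\{\Phi\Big(\frac{y+\sqrt3}\sigma\Big)-\Phi\Big(\frac{y-\sqrt3}\sigma\Big)\Big\}.$$
Rescaling the entropy integral near the two endpoints gives $g_j(\sigma)\sim c_U\sigma$, where
$$c_U=-3^{-1/2}\int_{-\infty}^\infty\Phi(y)\log\Phi(y)\,dy\approx0.52 .$$
Hence $r_j\sim s\log(p/s)/(c_Un)$. This error is attained even when the other factors are regular and are estimated much less accurately.

**Zero loadings.** Suppose also that the eigenvalues of $\Sigma$ are bounded away from zero. By (3) below, all angular errors are $O_P(\sqrt\delta)$. The final rescaling uses only a $q\times q$ sample covariance matrix and has relative error $O_P(\sqrt{w/n})$. Thus $\|\widehat b_j-b_j\|_2=O_P(\sqrt\delta)$, up to signs and order. If $\lambda_n/\sqrt\delta\to\infty$ and all nonzero loadings exceed $2\lambda_n$ in absolute value, thresholding at $\lambda_n$ recovers the zero pattern with probability tending to one.

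## 4 Conclusion

Under C1 to C4, the minimax error of a factor is the level of Gaussian noise that raises its entropy by $s\log(p/s)/n$. To first order, the worst-case error is the same whether or not the covariance matrix, the number of factors and the density parameters are known.

The estimator is not computable in polynomial time, and it requires the bound $s$. We do not treat a growing number of factors or completely unrestricted densities. We also give no limit distribution, and the fixed-dimensional results of Chen et al. (2019) are not special cases of ours.

## A Appendix

### A.1 Notation and known results

Constants may depend on the densities, $\bar q$, $\varepsilon$ and the constant in C3, but never on $B$ or $\Sigma$. The symbol $\mathfrak n$ denotes any quantity that is $O(w^{-k})$ for every $k$. This includes $\epsilon_n$, $\delta$, $s/H$ and $(\log n)/H$, which are all at most $e^{-w}$. We abbreviate "with probability tending to one" to w.h.p. The Hellinger distance is $d(\nu,\nu')=\|\sqrt\nu-\sqrt{\nu'}\|_2$.

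We use the following known results.

* **Concavity of entropy power** (Costa, 1985). The function $t\mapsto\exp\{2h(Z_j+\sqrt tG)\}$ is concave.
* **De Bruijn's identity** (Stam, 1959). For an independent $N\sim\mathrm N(0,C)$, the derivative of $h(Z+\sqrt tN)$ is $\frac12\operatorname{tr}\{C\,\mathbf J(Z+\sqrt tN)\}$, where $\mathbf J$ is the Fisher information matrix.
* **Hypercontractivity** (Nelson, 1973). Let $\xi,\xi'$ be jointly Gaussian vectors with canonical correlations at most $\varepsilon$, and let $\gamma=1/(1+\varepsilon)$. For nonnegative functions, $E\{F(\xi)^\gamma F'(\xi')^\gamma\}\le\{EF(\xi)\}^\gamma\{EF'(\xi')\}^\gamma$.
* **Divergence and distance** (Birgé and Massart, 1998). We have $d^2(\nu,\nu')\le\operatorname{KL}(\nu\|\nu')\le\{2+\log\sup(\nu/\nu')\}\,d^2(\nu,\nu')$.

Taking the perspective of Costa's function and then its logarithm shows that $g_j(\sqrt t)$ is concave on $[0,1]$. It vanishes at zero and is maximal at one. Hence $g_j$ is nondecreasing, and
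$$g_j(\kappa\sigma)\ge\kappa^2g_j(\sigma)\quad(\kappa\le1),\qquad g_j(\sigma)\gtrsim\sigma^2,\qquad \sqrt{g_j(\sigma+\sigma')}\le\sqrt{g_j(\sigma)}+\sqrt{g_j(\sigma')}.\tag{3}$$
For $I_j(\sigma)=h(Z_j+\sigma G)-h(Z_j)$, rescaling gives
$$I_j(\sigma)=\{1+o(1)\}g_j(\sigma)+\sigma^2/2\asymp g_j(\sigma)\qquad(\sigma\to0).\tag{4}$$

Let $P_0=\mathrm N(0,\Sigma)$, with expectation $E_0$. The true law has density $R=\prod_jf_j(Z_j)/\phi(Z_j)$ with respect to $P_0$, where $\phi$ is the standard normal density.

A *linear statistic* $Y$ is a vector of linear functions of $X$ and of auxiliary independent Gaussian variables. Let $\Gamma(Y)$ be the residual covariance matrix in the linear regression of $Z$ on $Y$. Define
$$\sigma_j(Y)^2=\Gamma_{jj}(Y),\quad \mathcal L(Y)=\sum_jg_j\{\sigma_j(Y)\},\quad R_Y=E_0(R\mid Y),\quad\Delta(Y)=E\log(R/R_Y).$$

Suppose that $\mathcal L(Y)$ is small, so that $\Gamma$ is small by (3). Multiplying the regression fit by $(I-\Gamma)^{-1}$ gives a linear function of $Y$ of the form $Z+N$, which we call its *reduction*. The vector $N$ is uncorrelated with $Z$. It is therefore Gaussian and independent of $Z$ under both laws. Its covariance is $C=\Gamma(I-\Gamma)^{-1}$, so $C_{jj}=\{1+o(1)\}\sigma_j(Y)^2$.

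Under $P_0$, the conditional law of $Z$ given $Y$ depends only on the reduction. Writing $f_C$ for the density of $Z+N$ and $\phi_A$ for the $\mathrm N(0,A)$ density, we obtain
$$R_Y=\frac{f_C(Z+N)}{\phi_{I+C}(Z+N)},\qquad\Delta(Y)=I(C)-\tfrac12\log\det(I+C),\qquad I(C):=h(Z+N)-h(Z).\tag{5}$$

Bold letters, as in $\mathbf R$ and $\mathbf R_Y$, denote products over a sample of size $m$. If $F\ge0$ and $E_0F\le1$, Markov's inequality and integration give
$$P(F\ge e^a\mathbf R)\le e^{-a},\qquad E\{\log(\mathbf R/F)\}_+\le E\log(\mathbf R/F)+1.\tag{6}$$
If $F$ depends only on $Y_1,\dots,Y_m$, the same holds with $\mathbf R_Y$ in place of $\mathbf R$.

### A.2 Auxiliary lemmas

**Lemma 1.** *Uniformly as $\mathcal L(Y)\to0$,*
$$I(C)=\{1+o(1)\}\sum_jI_j(C_{jj}^{1/2}),\qquad\Delta(Y)=\{1+o(1)\}\mathcal L(Y).$$

*Proof.* The second statement follows from the first, (3), (4) and (5). Subadditivity of entropy gives the upper bound on $I(C)$.

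For the lower bound, discard the coordinates with $C_{jj}=0$. Fix $\beta\in(0,1)$ and let $N$ have covariance $C_\beta=C+\beta\operatorname{diag}C$. Put $Y^t=Z+\sqrt tN$ for $0<t\le1$. The standardised coordinates $W_j$ of $N$ have correlations at most $1/(1+\beta)$ in absolute value. Expanding in normalised Hermite polynomials $\mathsf h_l$ shows that, for $j\ne k$, any square integrable functions of $Y_j^t$ and of $Y_k^t$ have absolute correlation at most
$$\sum_{l\ge1}(1+\beta)^{-l}\,\big\|E\{\mathsf h_l(W_j)\mid Y_j^t\}\big\|_2.\tag{7}$$
By continuity of translation in $L^1$, the law of $(W_j,Y_j^t)$ tends to a product law in total variation, uniformly in $t$. Approximating $\mathsf h_l$ by bounded functions shows that each norm in (7) tends to zero. Each is at most one, so (7) is $o(1)$.

Let $S$ be the joint score of $Y^t$, $S'$ the vector of marginal scores, and $D$ the diagonal matrix of marginal Fisher informations. Then $ESS'^\top=D$. By (7), $ES'S'^\top\preceq\lambda D$ with $\lambda=1+o(1)$. Expanding $E(S-S'/\lambda)(S-S'/\lambda)^\top\succeq0$ gives $\mathbf J(Y^t)\succeq D/\lambda$. Integrating de Bruijn's identity yields
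$$I(C_\beta)\ge\lambda^{-1}\sum_jI_j(C_{jj}^{1/2}).$$

Data processing for mutual information gives $I(C_\beta)-I(C)\le I(\beta\operatorname{diag}C)$. By C2 and (4), this is $O(\beta^{\alpha/2})\sum_jI_j(C_{jj}^{1/2})$. Now let $\beta\to0$. ∎

Put $\omega_j(y)=d\{f_j,f_j(\cdot-y)\}$ and $\Omega_j(t)=\sup_{|y|\le t}\omega_j(y)$. The function $\omega_j$ is subadditive, so $\Omega_j(\lambda t)\le(1+\lambda)\Omega_j(t)$.

**Lemma 2.**

*(a) For $\varepsilon\in(0,1)$ there are $c,x_0>0$ with the following property. If $0<x\le x_0$, $\mathcal L(Y)\ge x$, and $F\ge0$ is a function of $Y_1,\dots,Y_m$ with $E_0F\le1$, then*
$$P\{F\ge e^{-(1-\varepsilon)mx}\mathbf R\}\le3e^{-cmx}.$$

*(b) If $\mathcal L(Y)\le x$, $x\to0$ and $mx\to\infty$, then $\log(\mathbf R/\mathbf R_Y)\le\{1+o_P(1)\}mx$.*

*(c) For small $t$, $\Omega_j(t)^2\asymp g_j(t)$.*

*Proof.* (a) Appending $Z+tG'$ to $Y$, with new Gaussian noise $G'$, moves $\mathcal L$ continuously from $\mathcal L(Y)$ to zero as $t$ decreases from infinity. We may therefore assume $\mathcal L(Y)=x$. The reduction $Z+N$ then has $\operatorname{tr}C\lesssim x$ and $I(C)\lesssim x$.

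Using auxiliary Gaussian variables, split $N=N'+N''$ into independent parts with covariances $\kappa^2C$ and $(1-\kappa^2)C$. Put $Y'=Z+N'$ and $\xi=\log(R_{Y'}/R_Y)$. By Lemma 1 and C2, we can fix $\kappa$ and then $x_0$ so that
$$(1-\varepsilon/4)x\le E\xi=\Delta(Y)-\Delta(Y')\lesssim x.$$
Also $Ee^{-\xi}\le1$, because $E_0(R\mid Y',Z+N)=R_{Y'}$.

We next show that $E\xi_+^2\lesssim x$. By (5), $\xi$ differs from the logarithm of
$$\Lambda=f_{\kappa^2C}(Y')/f_C(Z+N)$$
by a Gaussian log-density ratio. The second moment of that log-ratio is $O(\operatorname{tr}C)$, by the fourth moment assumption.

Write $N''=AW$, where $W$ is standard Gaussian of dimension $\operatorname{rank}C$. Let $k_v=f_{\kappa^2C}(\cdot-Av)$ be the density of $Z+N$ given $W=v$. Completing the square in the Gaussian kernels on the range of $C$ gives
$$k_v\le\kappa^{-q}e^{|v|^2/2}f_C.\tag{8}$$
Since $t\log^2t\le(2+\log t)^2(\sqrt t-1)^2$ for $t\ge1$, it follows that
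$$E(\log\Lambda)_+^2\lesssim E\{(1+|W|^4)\,d^2(k_W,f_C)\}.\tag{9}$$
We have $Ed^2(k_W,f_C)\le E\operatorname{KL}(k_W\|f_C)\le I(C)$. For an independent copy $W^*$, translation invariance and the triangle inequality give $Ed^2(k_{W-W^*},k_0)\le4I(C)$. The density of $W-W^*$ dominates a multiple of $1+|v|^4$ times the density of $W$. Hence $E\{(1+|W|^4)d^2(k_W,k_0)\}\lesssim x$, and therefore also $d^2(k_0,f_C)\lesssim x$. These two bounds make (9) $O(x)$, as required.

For $0<\lambda<1$,
$$e^{-\lambda\xi}\le1-\lambda\xi+\lambda^2(\xi_+^2/2+e^{-\xi}-1+\xi).$$
Thus $Ee^{-\lambda\xi}\le\exp\{-\lambda E\xi+O(\lambda^2x)\}$. Chernoff's bound with a small fixed $\lambda$ gives $\sum_i\xi_i>(1-\varepsilon/2)mx$, except with probability $e^{-cmx}$. Finally,
$$F/\mathbf R=(F/\mathbf R_Y)\,e^{-\sum_i\xi_i}\,(\mathbf R_{Y'}/\mathbf R).$$
Apply (6), with $a=\varepsilon mx/4$, to the first and last factors.

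(b) We may assume that $\mathcal L(Y)/x$ converges. If the limit is zero, use Lemma 1, (6) and Markov's inequality. Otherwise, $\{\log(\mathbf R/\mathbf R_Y)\}_+/\{m\mathcal L(Y)\}$ has mean at most $1+o(1)$ and, by (a), is at least $1-o_P(1)$. It therefore tends to one in probability.

(c) The triangle inequality argument above gives $E\omega_j^2\{t(W-W^*)\}\le4I_j(t)$. For $|y|\le t$, average $\omega_j(y)\le\omega_j(z)+\omega_j(y-z)$ over $|z|\le t$. This shows $\Omega_j(t)^2\lesssim I_j(t)$.

Conversely, use the construction in (a) for the single factor $Z_j$, with $C=t^2$. Convexity and contraction under convolution give $d^2(k_v,f_C)\lesssim(1+v^2)\Omega_j(t)^2$. By (8) and the divergence bound,
$$I_j(t)-I_j(\kappa t)=E\operatorname{KL}(k_W\|f_C)\lesssim\Omega_j(t)^2.$$
For small fixed $\kappa$, the left side is at least $I_j(t)/2$. Now use (4). ∎

**Lemma 3.** *Let $V$ and $Y$ be linear statistics. Let $Z^\circ$ be $Z$ plus independent nondegenerate Gaussian noise, and put $\overline{\mathbf R}=E_0(\mathbf R_{Z^\circ}\mid V_1,\dots,V_m)$. Suppose that the partial canonical correlations of $Z^\circ$ and $Y$ given $V$ are at most $\varepsilon<1$. If $F\ge0$ is a function of $Y_1,\dots,Y_m$ with $E_0F\le1$, then for $a,a'\ge0$,*
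$$P\big(\mathbf R\le e^aF,\ \ \mathbf R\le e^a\mathbf R_{Z^\circ},\ \ \mathbf R\ge e^{a'}\overline{\mathbf R}\big)\le\exp\Big(2a-\frac{1-\varepsilon}{1+\varepsilon}a'\Big).$$

*Proof.* Let $\gamma=1/(1+\varepsilon)$. On the event in question,
$$\mathbf R=\mathbf R^\gamma\mathbf R^\gamma\mathbf R^{1-2\gamma}\le e^{2a-(2\gamma-1)a'}F^\gamma\,\mathbf R_{Z^\circ}^\gamma\,\overline{\mathbf R}^{1-2\gamma}.$$
The probability of the event is the $P_0$-integral of $\mathbf R$ over it. Let $\overline F=E_0(F\mid V_1,\dots,V_m)$. Hypercontractivity, applied conditionally on the $V_i$, and Hölder's inequality give
$$E_0\big(F^\gamma\mathbf R_{Z^\circ}^\gamma\overline{\mathbf R}^{1-2\gamma}\big)\le E_0\big(\overline F^\gamma\,\overline{\mathbf R}^{1-\gamma}\big)\le1.\qquad∎$$

**Lemma 4.** *Let $N$ be centred Gaussian and independent of $Z$, with $\operatorname{Var}N_j=O(r_j^2)$. Let the $q\times q$ matrix $A$ have singular values in $[1/3,3]$. If $\operatorname{dep}\{A(Z+N)\}=o(\sqrt\delta)$, then, after a permutation of the rows, $A_{jk}/A_{jj}=o(r_j)$ for all $k\ne j$.*

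*Proof.* Put $Y=A(Z+N)$ and $\eta=\operatorname{dep}(Y)$.

*A first bound.* This part follows the classical Darmois–Skitovich argument. Let $\psi_j$ be the log characteristic function of $Z_j$ near zero. On a fixed small ball,
$$\sum_i\psi_i\{(A^\top t)_i\}=\text{a quadratic form in }t+\text{a sum of functions of one coordinate of }t+O(\eta).\tag{10}$$
Since $Z_j$ is not Gaussian, $\psi_j''$ is nonconstant on every neighbourhood of zero. Choose smooth functions $\chi,\chi_0$ with small supports such that $\int\chi=0$, $\int\chi\psi_j''\ne0$ and $\int\chi_0=1$. Put $\zeta(v)=\chi(v_j)\prod_{i\ne j}\chi_0(v_i)$.

For $k\ne l$, integrate (10) against $\partial_k\partial_l\{\zeta(A^\top t)\}$ and integrate by parts. Apart from the error term, only the summand $i=j$ survives. Thus $A_{kj}A_{lj}=O(\eta)$. Each column of $A$ therefore has one entry bounded away from zero, and its other entries are $O(\eta)$. The bound on the singular values puts the large entries in different rows. After permuting and rescaling the rows, $A=I+O(\eta)$ with unit diagonal.

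*The refined bound.* Write $Y_j=Z_j+N_j+u^\top(Z+N)_{-j}$. Suppose that $|u|\gtrsim r_j$ along a subsequence. Let $G$ be a new standard Gaussian vector, and put
$$G^*=N_{-j}+G,\qquad V=Z_{-j}+G^*.$$
Given $(Z,N)$, the vectors $Y_{-j}+G$ and $V$ are Gaussian with identity covariance, and the expected squared distance between their means is $O(\eta^2)$. Hence the law of $(Y_j,V)$ is within Hellinger distance $O(\eta)$ of a product law.

The Gaussian variable $N_j+u^\top N_{-j}$ has standard deviation $O(|u|)$. Write it as $N_0+v^\top G^*$ with $N_0$ independent of $G^*$. Then $|v|=o(|u|)$, and
$$Y_j=(Z_j+N_0)+\xi,\qquad \xi=u^\top Z_{-j}+v^\top G^*,$$
where $Z_j+N_0$ is independent of $(\xi,V)$.

Let $\mu_1,\mu_2$ be the conditional laws of $\xi$ given $\{u^\top V>0\}$ and given its complement. The variable $U=u^\top Z_{-j}/|u|$ is standardised and has bounded fourth moment. Also $P(u^\top V>0\mid U)=\Phi(U/\varsigma)$, where $\varsigma\to1$. Both events therefore have probability bounded below, and $E[U\{\Phi(U/\varsigma)-1/2\}]\gtrsim1$. It follows that the means of $\mu_1$ and $\mu_2$ differ by some $\mu\asymp|u|$, and their variances are $O(|u|^2)$.

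Let $F$ be the law of $Z_j+N_0$. Approximate independence gives $d(F*\mu_1,F*\mu_2)\lesssim\eta$. Replacing one convolution factor at a time gives
$$d(F*\mu_1^{*l},F*\mu_2^{*l})\lesssim l\eta.$$
Each of these two laws is that of a translate of $Z_j$ plus independent centred noise with standard deviation $O(\sqrt l\,|u|)$. By convexity and subadditivity, it is within $O\{\Omega_j(\sqrt l\,|u|)\}$ of that translate. Hence $\omega_j(l\mu)\lesssim l\eta+\Omega_j(\sqrt l\,|u|)$. Taking the maximum over $l\le k$ and using subadditivity again,
$$\Omega_j(k\mu)\lesssim k\eta+\Omega_j(\sqrt k\,|u|),$$
with a constant that does not depend on $k$.

By Lemma 2(c) and C2, the last term is $O(k^{-\alpha/4})\Omega_j(k\mu)$. For a large fixed $k$ it can be absorbed into the left side. This gives $g_j(|u|)\lesssim\eta^2=o(\delta)$. But $|u|\gtrsim r_j$ and (3) give $g_j(|u|)\gtrsim\delta$, a contradiction. ∎

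### A.3 Proof of Theorem 1

Fix a small $\varepsilon>0$. At each step we condition on the data used earlier.

**Preliminaries.** W.h.p.,
$$\tfrac12\|u\|_\Sigma\le\|u\|_{\widehat\Sigma}\le2\|u\|_\Sigma\quad\text{for all }u\text{ with at most }2w^2s\text{ nonzero entries}.\tag{11}$$
Indeed, for a fixed support $T$, $X_T$ is a linear function of $(Z,W)$, where $W$ is an independent standard Gaussian vector of dimension at most $|T|$. The sample second moment matrix of $Z$ tends to the identity and does not involve $T$. Given the $Z_i$, concentration of the singular values of Gaussian matrices controls the other blocks, except with probability $e^{-cn/w}$. There are $e^{O(w^2H)}$ supports and $w^3\delta\to0$, so a union bound proves (11).

Suppose that $U$ has $q$ rows of bounded $\Sigma$-norm. Then $UX+\tau G=AZ+N'$, where $A$ is bounded and $N'$ is independent Gaussian noise with bounded covariance at least $\tau^2I$. Round both matrices to the grid and use C4. The chain rule and data processing give a density $\nu\in\mathcal P_q$ with
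$$\operatorname{KL}\{\operatorname{law}(UX+\tau G)\,\|\,\nu\}\le q\epsilon_n\delta+O(\tau^4)=\mathfrak n\delta.\tag{12}$$
Moreover, $\log|\mathcal P_k|\le k\epsilon_nH+O(w\log n)=\mathfrak nH$.

For a candidate, put $R_\theta=\nu(Y_\theta)/\phi_{\operatorname{Cov}Y_\theta}(Y_\theta)$. Then $E_0R_\theta=1$, and
$$l(\theta)\le\log\mathbf R_\theta,\qquad P\{l(\theta)<\log\mathbf R_\theta-a\}\lesssim1/a+1/m.\tag{13}$$
To see this, let $D$ be the sample second moment matrix of $Y_\theta$ after population whitening. The gap equals $\frac m2(\operatorname{tr}D-k-\log\det D)\ge0$. It is at most $m\|D-I\|_F^2$ when $\|D-I\|_F\le1/2$, and $E\|D-I\|_F^2\lesssim1/m$.

Call a candidate *accurate* if it satisfies (12) and $\mathcal L(Y_\theta)=\mathfrak n\delta$. By Lemma 1, it then has $E\log(R/R_\theta)=\mathfrak n\delta$. Hence (6) and (13) give
$$P\{l(\theta)<\log\mathbf R-a\}\lesssim(\mathfrak nm\delta+1)/a+1/m.\tag{14}$$

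**Step 1: the pilot.** Here $m=\lfloor n/w\rfloor$. By C3, $\log(1/\delta)=O\{\log(p/s)\}$, so there are $e^{O(wH)}$ pilot candidates. By (11), (12) and C2, one of them is accurate. Its score is at least $\log\mathbf R-H$ w.h.p.

Union bounds and (13) show that the following hold simultaneously w.h.p.

* Every score is at most $\log\mathbf R+w^2H$, by (6).
* Every candidate with $\mathcal L(Y_\theta)\ge w^3\delta$ has score at most $\log\mathbf R-w^2H/2$, by Lemma 2(a).
* Every candidate with fewer than $q$ rows has score at most $\log\mathbf R-cm$. Its $\Gamma$ has an eigenvalue equal to one, so Lemma 2(a) applies with a fixed $x>0$.

Since $w^2H\ll m\sqrt\delta\ll m$, we obtain $\widehat q=q$ and $\mathcal L(\widetilde Y)\le w^3\delta$, where $\widetilde Y=\widetilde UX+\tau G$.

Define $\rho_j$ by $g_j(\rho_j)=w^3\delta$, so that $\sigma_j(\widetilde Y)\le\rho_j$. Condition C2 gives $\rho_j\ge n^{-O(1)}$. Thus $\tau\le e^{-w}\rho_j$ for large $n$, and $g_j\{O(e^{-w}\rho_j)\}=\mathfrak n\delta$.

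**Step 2: the local classes.** If the sets in $\mathcal T$ have size at most $w^2s$, counting gives
$$\log|\mathcal C(\mathcal T)|\le\log|\mathcal T|+\mathfrak nH.\tag{15}$$
Suppose that $U^*$ is supported on $T\cup\widetilde T$ for some $T\in\mathcal T$, and that $\|u_j^*-b_j\|_\Sigma\le2\rho_j$. We claim that some $\theta\in\mathcal C(\mathcal T)$ satisfies (12) and
$$\mathcal L(Y_\theta)^{1/2}\le\Big\{\sum_jg_j(\|u_j^*-b_j\|_\Sigma)\Big\}^{1/2}+(\mathfrak n\delta)^{1/2}.\tag{16}$$

The reduction of $\widetilde Y$ is $M_0\widetilde Y$ with $\|M_0\|\le2/\tau$, because $\operatorname{Cov}\widetilde Y\succeq\tau^2I$. Rounding $M_0$ gives a grid matrix $M$ with $\|(M\widetilde U)_j-b_j\|_\Sigma\le3\rho_j$. By (11), $u_j^*-(M\widetilde U)_j$ has $\widehat\Sigma$-norm at most $10\rho_j$. Taking $t_j\in[10\rho_j,20\rho_j]$ gives a row $u_j$ with $\|u_j-u_j^*\|_\Sigma\lesssim e^{-w}\rho_j$. Since $\sigma_j(Y_\theta)\le\|u_j-b_j\|_\Sigma+\tau$, the claim follows from (3).

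In particular, the choice $U^*=B$ gives an accurate candidate $\theta^\circ\in\mathcal C(\mathcal T_1)$.

**Step 3: elimination.** Here $m\sim n/w^4$, so $\log K\sim m\delta$ and $1/(m\delta)=\mathfrak n$. A uniformly chosen survivor strictly beats $K$ independent uniform draws with probability at most $1/(K+1)$. The expected number of candidates surviving all rounds is therefore at most $|\mathcal C(\mathcal T_1)|K^{-w^4}$. This tends to zero by (15). Thus $\theta^\circ$ is eliminated w.h.p.

Let $Z_j^\circ=Z_j+e^{-w}\rho_jG_j^\circ$, with new standard Gaussian noise used only in this proof. For each round, construct a linear statistic $V$ from its list as follows. Start with $V=\widetilde Y$. As long as some listed $Y_\theta$ has a partial canonical correlation with $Z^\circ$ given $V$ exceeding $\varepsilon$, append it to $V$.

Each addition multiplies
$$\det\{\Gamma(V)+e^{-2w}\operatorname{diag}(\rho_j^2)\}$$
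by at most $1-\varepsilon^2$. This determinant starts at most at $\prod_j2\rho_j^2$, by Hadamard's inequality, and is always at least $\prod_je^{-2w}\rho_j^2$. The construction therefore stops after $O(w)\le w^2$ additions. The coefficients of $V$ do not depend on the current block.

Put $x=(1+10\varepsilon)\delta$, $a=\varepsilon m\delta$ and $a'=(1-\varepsilon)mx$. Consider a round with $\mathcal L(V)\ge x$. Except with probability $\mathfrak n$,
$$l(\theta^\circ)\ge\log\mathbf R-a,\qquad\mathbf R\le e^a\mathbf R_{Z^\circ},\qquad\mathbf R\ge e^{a'}\overline{\mathbf R}.$$
The first inequality follows from (14). The second follows from (6) and $\Delta(Z^\circ)=\mathfrak n\delta$. The third is Lemma 2(a) applied to $V$.

If these inequalities hold and $\theta^\circ$ is eliminated, then by (13) some listed candidate has $\mathbf R\le e^a\mathbf R_\theta$. By Lemma 3, this has probability at most
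$$K\exp\Big(2a-\frac{1-\varepsilon}{1+\varepsilon}a'\Big)\le e^{-\varepsilon m\delta}=\mathfrak n$$
for small $\varepsilon$ and large $n$. There are only $w^4$ rounds. Since $\theta^\circ$ is eliminated w.h.p., some round has $\mathcal L(V)<x$ w.h.p.

**Step 4: selection.** The reduction of this $V$ is $U^*X$ plus a linear function of $G$. The matrix $U^*$ is supported on $T\cup\widetilde T$ for some $T\in\mathcal T_2$, and
$$\|u_j^*-b_j\|_\Sigma\le\{1+o(1)\}\sigma_j(V)\le2\rho_j.$$
By (16) and (3), some $\theta^*\in\mathcal C(\mathcal T_2)$ satisfies (12) and $\mathcal L(Y_{\theta^*})\le\{1+o(1)\}x$.

Now $m=\lfloor n/w\rfloor$. Lemma 2(b), together with (6), (12) and (13), gives $l(\theta^*)\ge\log\mathbf R-(1+\varepsilon)mx$ w.h.p. On the other hand,
$$\log|\mathcal C(\mathcal T_2)|\le w^2\log(w^4K+1)+\mathfrak nH=O(H/w^2)=o(mx).$$
By Lemma 2(a) and a union bound, w.h.p. every candidate with $\mathcal L(Y_\theta)\ge(1+3\varepsilon)x$ has score at most $\log\mathbf R-(1-\varepsilon)(1+3\varepsilon)mx$. This is smaller than $l(\theta^*)$. Hence, w.h.p.,
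$$\mathcal L(\widehat Y)\le(1+3\varepsilon)(1+10\varepsilon)\delta.\tag{17}$$

**Step 5: separation.** Let $\nu_0$ be the true density of $\widehat Y$, and fix $\beta>0$. If $d^2(\nu,\nu_0)\ge\beta\delta$, Markov's inequality for the square root of the likelihood ratio gives
$$P\Big\{\prod_i(\nu/\nu_0)(\widehat Y_i)\ge e^{-m\beta\delta/2}\Big\}\le e^{-m\beta\delta/4}.$$
The density in (12) exceeds this threshold w.h.p., and $\log|\mathcal P_q|=o(m\delta)$. Thus the fitted density is within $o_P(\sqrt\delta)$ of $\nu_0$. By data processing, the fitted and true values of $\operatorname{dep}(M\widehat Y)$ differ by $o_P(\sqrt\delta)$, uniformly in $M$.

Let $Z+N$ be the reduction of $\widehat Y$. By (17) and C2, $C_{jj}=O(r_j^2)$. By Lemma 1,
$$\operatorname{dep}^2(Z+N)\le\sum_jI_j(C_{jj}^{1/2})-I(C)=o(\delta).$$
The covariance matrices of $Z+N$ and $Q\widehat Y$ both tend to the identity. So $Z+N$ is a feasible choice in the minimisation w.h.p., and $\widehat MQ\widehat Y=A(Z+N)$ with singular values of $A$ in $[1/3,3]$. Under the true law, its value of $\operatorname{dep}$ is $o_P(\sqrt\delta)$.

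Apply Lemma 4. Removing the independent noise $\tau G$ can only increase the absolute correlation with $Z_j$. Hence, after a permutation,
$$\sin(\widehat b_j,b_j)\le\{1+o(1)\}\sigma_j(\widehat Y)+o_P(r_j).$$
By (3) and C2, $L(\widehat B,B)\le\mathcal L(\widehat Y)+o_P(\delta)$. Since $\varepsilon$ in (17) is arbitrary, Theorem 1 follows. ∎

### A.4 Proof of Theorem 2

We combine a conditional second moment calculation, as in Reeves et al. (2019), with the planting argument of Achlioptas and Coja-Oghlan (2008).

Take $j=1$ and choose $\sigma$ with $g_1(\sigma)=(1-\varepsilon)\delta$. Put $t=s-q$. Let $S$ be uniform among the subsets of $\{q+1,\dots,p\}$ of size $t$, and call this prior $\pi$. Set
$$v_S=t^{-1/2}\mathbf 1_S,\qquad b_1=\sqrt{1-\sigma^2}\,e_1+\sigma v_S,\qquad b_k=e_k\quad(2\le k\le q).$$
Let $\mathbf R_S$ be the likelihood ratio of the whole sample. For $A\subseteq S$, let $\mathbf R_A$ be its conditional expectation under $P_0$ given the coordinates in $\{1,\dots,q\}\cup A$. This does not depend on $S\setminus A$.

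If $a=|A|/t$, the statistic formed by these coordinates has
$$\mathcal L=g_1(\sigma\sqrt{1-a})\ge(1-a)(1-\varepsilon)\delta,$$
by (3). Fix $\eta>0$. Lemma 2(b) gives $\log(\mathbf R_S/\mathbf R_\varnothing)\le(1-\varepsilon+\eta)H$ w.h.p. For each $A\subseteq S$, except with probability $3e^{-cH}$,
$$\log(\mathbf R_S/\mathbf R_A)\ge\{(1-a)(1-\varepsilon)-2\eta\}H.$$
This follows from Lemma 2(a) when $1-a\ge\eta$, and from (6) otherwise. There are at most $2^s=e^{o(H)}$ subsets. Hence, w.h.p.,
$$\mathbf R_A\le e^{\{a(1-\varepsilon)+3\eta\}H}\mathbf R_\varnothing\quad\text{for all }A\subseteq S.\tag{18}$$
The marginal density of the data is $\mathbf M=\sum_S\pi(S)\mathbf R_S$. By (6) for the marginal law, w.h.p.,
$$\mathbf M\ge e^{-\eta H}\mathbf R_\varnothing.\tag{19}$$

Let $S'$ be a draw from the posterior. The joint density of $S$, $S'$ and the data is $\pi(S)\pi(S')\mathbf R_S\mathbf R_{S'}/\mathbf M$. Put $A=S\cap S'$. Under $P_0$, the variables $\mathbf R_S$ and $\mathbf R_{S'}$ are conditionally independent given the coordinates in $\{1,\dots,q\}\cup A$, and both have conditional mean $\mathbf R_A$. Let $\mathcal E_A$ be the event that (18) holds for this $A$. The probability of the pair $(S,S')$ together with (18) and (19) is at most
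$$\pi(S)\pi(S')\,e^{\eta H}E_0\big(\mathbf 1_{\mathcal E_A}\mathbf R_A^2/\mathbf R_\varnothing\big)\le\pi(S)\pi(S')\,e^{\{a(1-\varepsilon)+4\eta\}H}.$$

Two independent draws from $\pi$ overlap in $at$ points with probability at most $2^s(s/p)^{at}=e^{-aH+o(H)}$. For any $a_0>0$, choosing $\eta<a_0\varepsilon/4$ and summing over overlaps gives $P(|S\cap S'|\ge a_0t)\to0$. Therefore $E\langle v_S,v_{S'}\rangle^2\to0$.

For every unit vector $u$ computed from the data,
$$E\langle u,v_S\rangle^2\le E\big\|E(v_Sv_S^\top\mid\text{data})\big\|_F\le\big(E\langle v_S,v_{S'}\rangle^2\big)^{1/2}\to0.$$
Take $u$ to be the normalised restriction of $\check b_k$ to the coordinates beyond $q$, or any fixed unit vector if that restriction is zero. Then
$$\sin(\check b_k,b_1)=\min_\lambda\|b_1-\lambda\check b_k\|_2\ge\sigma\sqrt{1-\langle u,v_S\rangle^2}=\{1-o_P(1)\}\sigma.$$
By (3), $\min_kg_1\{\sin(\check b_k,b_1)\}\ge(1-2\varepsilon)\delta$ w.h.p. under the prior, uniformly over estimators. The supremum over $B$ is at least the prior average. Replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. ∎

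### A.5 Proof of Corollary 1

By C2, there is $\lambda>1$ such that $g_j(\lambda\sigma)\ge2g_j(\sigma)$ for small $\sigma$. Concavity of $g_j(\sqrt t)$ then gives $g_j\{(1+\varepsilon)\sigma\}\ge(1+c\varepsilon)g_j(\sigma)$ for small $\varepsilon$ and $\sigma$. Combining this inequality with Theorems 1 and 2 proves both statements. ∎
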